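# When Does Walk-Stitching Improve Graph Random Features? A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on refined Graph Random Features (GRFs++), due to Choromanski, Dubey, Sehanobish and Reid, asserts that doubling the walk-stitching degree $l$ never increases the mean squared error (MSE). We show that this statement is false, so it has no proof at full strength. For the diffusion kernel on a star with $d$ leaves, the MSE is $O(d)$ for $l=1$ and $\Theta(d^l)$ for each $l\ge2$. We then prove a corrected theorem by a short argument that uses no combinatorics of intersecting walks. Under a summability condition, the MSE equals a constant times $1/l$, up to an explicit factor $e^{O(1/l)}$. The asserted inequalities therefore hold from an explicit degree onward. They all hold once the edge weights are small enough relative to the maximum vertex degree.

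## 1 Introduction & Related Work

Kernels on the nodes of a graph, such as the diffusion and regularized Laplacian kernels (Smola & Kondor, 2003), are costly to compute exactly. *Graph Random Features* (GRFs) estimate them without bias from random walks (Choromanski, 2023; Reid et al., 2024a). Variance formulas and concentration bounds for GRFs appear in Choromanski (2023) and Reid et al. (2024b).

Choromanski et al. (2026) introduced GRFs++, which multiply $l$ independent GRF estimators of the $l$-th root of the kernel matrix. Write $\mathrm{MSE}_l$ for the expected squared Frobenius error of this product. Their only theorem (Theorem 3.3 there) states that, under standard termination,

$$\mathrm{MSE}_1\ \ge\ \mathrm{MSE}_2\ \ge\ \mathrm{MSE}_4\ \ge\ \cdots. \tag{1}$$

Their argument expands the estimators over subdivided walks and compares second moments term by term. We know of no other proof of (1), and of no earlier correction.

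**We do not prove (1) as stated, because it is false.** We refute it, and then prove it under an additional hypothesis. The unbiasedness of GRFs++ is unaffected, and our examples do not contradict the experiments reported for them.

Our tools are standard. The second-moment matrix $\mathbf Q$ below comes from the analysis of Ulam–von Neumann solvers (see Ji et al., 2013). Our expansion of the MSE is an instance of the decomposition of Hoeffding (1948). The closest work on the positive side concerns products of random matrices near the identity (Henriksen & Ward, 2019; Kathuria et al., 2020; Huang et al., 2020). In particular, Huang et al. split each factor into its mean and an orthogonal fluctuation, as we do. These papers give upper bounds, while comparing two degrees also requires a matching lower bound. We prove everything we use.

The plan is the following.

1. Sec. 2 defines the estimators.
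2. Sec. 3 states two lemmas, the counterexample and the corrected theorem. Sec. 3.1 locates the gap in the original argument and rules out some other repairs.
3. Sec. 4 concludes, and the Appendix contains the proofs.

## 2 Refined GRFs (GRFs++)

### 2.1 Preliminaries: regular GRFs

Let $\mathrm G$ be a finite undirected graph without isolated vertices, with symmetric nonnegative weight matrix $\mathbf W$. Fix a halting probability $p\in(0,1)$ and a number $m\ge1$ of walks per vertex, and put $q=1-p$. For a random matrix $\mathbf Y$ and a power series $b=\sum_t b_tx^t$, write

$$\|\mathbf Y\|=\big(\mathbb E\|\mathbf Y\|_{\mathrm F}^2\big)^{1/2},\qquad |b|_r=\sum_t|b_t|r^t .$$

Note that $|ab|_r\le|a|_r|b|_r$. The spectral norm is $\|\cdot\|_{\rm op}$.

A walk $i=v_0,v_1,\dots$ moves to uniformly random neighbors. Its length $\Lambda$ is independent of these moves, with $\mathbb P(\Lambda\ge t)=q^t$. At time $t$ it deposits the row vector

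$$z_t=\mathbb I[\Lambda\ge t]\ \prod_{s<t}\frac{\deg(v_s)\mathbf W(v_s,v_{s+1})}{q}\ e_{v_t}^\top .$$

The feature matrix $\mathbf R[b]$ with *modulation function* $b$ has independent rows. Row $i$ is the average of $m$ independent copies of $\sum_t b_tz_t$, for walks started at $i$. This is Algorithm 1 of Choromanski et al. (2026).

A step from $u$ to a given neighbor has probability $q/\deg(u)$. Summing over paths gives

$$\mathbb E\,z_t(v)=\mathbf W^t(i,v),\qquad \mathbb E\,z_t(v)^2=\mathbf Q^t(i,v),\qquad \mathbf Q(u,v):=\frac{\deg(u)\mathbf W(u,v)^2}{q}. \tag{2}$$

Let $\kappa^2$ be the largest column sum of $\mathbf Q$, and let $\rho^2$ be the largest of all its row and column sums. The corresponding sums of $\mathbf Q^t$ are at most $\kappa^{2t}$ and $\rho^{2t}$.

We only use series with $|b|_\rho<\infty$. For these, $\sum_tb_tz_t$ converges in mean square by (2), so $\mathbb E\,\mathbf R[b]=b(\mathbf W)$. The error

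$$\mathbf D[b]=\mathbf R[b]-b(\mathbf W)$$

is linear in $b$ for a fixed sample of walks, and $\mathbf D[1]=0$.

### 2.2 From GRFs to GRFs++

The kernel matrix is $\mathbf K=g(\mathbf W)$, where $g=\sum_k\alpha_kx^k$. For degree $l$, put $n=2l$ and take a power series $f$ with $f^n=g$. The estimator and its error are

$$\widehat{\mathbf K}^{(l)}=\mathbf A_1\mathbf A_2^\top\mathbf A_3\mathbf A_4^\top\cdots\mathbf A_{n-1}\mathbf A_n^\top,\qquad \mathrm{MSE}_l=\|\widehat{\mathbf K}^{(l)}-\mathbf K\|^2, \tag{3}$$

where the $\mathbf A_j$ are independent copies of $\mathbf R[f]$. Each factor has the symmetric mean $\mathbf F=f(\mathbf W)$, so $\mathbb E\,\widehat{\mathbf K}^{(l)}=\mathbf F^n=\mathbf K$.

A nonzero $g$ has all the roots needed in (1) only if $\alpha_0\neq0$. Scaling $g$ scales the estimator, so we assume $\alpha_0=1$. The root $f$ is unique up to an $n$-th root of unity, which cancels in (3). Without loss of generality, then,

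$$f=\exp(h/n),\qquad h=\log g,\qquad h(0)=0.$$

## 3 Theoretical analysis

The first lemma controls a single factor of (3) (proof in App. A.1).

**Lemma 3.1 (One feature matrix).** *Let $\mathbf M$ be a random matrix independent of the walks.*

*(a) $\|\mathbf W\|_{\rm op}\le\sqrt q\,\kappa$.*

*(b) $\|\mathbf D[b]\,\mathbf M\|\le|b-b_0|_\kappa\|\mathbf M\|$ and $\|\mathbf D[b]^\top\mathbf M\|\le|b-b_0|_\rho\|\mathbf M\|$.*

*(c) If $b_0=0$, then $\|\mathbf D[ab]\|\le p^{-1/2}|a|_\rho\|\mathbf D[b]\|$.*

The second lemma describes the product (proof in App. A.2). Write the $j$-th factor of (3) as $\mathbf F+\mathbf E_j$. Thus $\mathbf E_j$ is a copy of $\mathbf D[f]$ for odd $j$, and of $\mathbf D[f]^\top$ for even $j$. For $S\subseteq\{1,\dots,n\}$, let $\mathbf T_S$ be the ordered product with $\mathbf E_j$ in each position $j\in S$ and $\mathbf F$ in the other positions.

**Lemma 3.2 (MSE for every degree).** $\mathrm{MSE}_l=\sum_{S\neq\emptyset}\|\mathbf T_S\|^2$.

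Any finite initial segment of (1) can be strictly reversed (proof in App. A.3).

**Theorem 3.3 (Stitching can increase the error).** *Let $\mathrm G$ be the star with $d$ leaves, and let $\mathbf W$ be its normalized adjacency matrix, so that every edge has weight $d^{-1/2}$. Let $\mathbf K=\exp(\lambda\mathbf W)$ with $\lambda>0$, and put*

$$\gamma_l=\frac{\lambda^2}{4l^2qm},\qquad C_l=e^{\lambda/l}+\big(e^{\lambda/(2l\sqrt q)}-1\big)^2 .$$

*Then for every $l\ge1$,*

$$\gamma_l^{\,2l-2}\,d^{\,l}\ \le\ \mathrm{MSE}_l+\|\mathbf K\|_{\mathrm F}^2\ \le\ C_l^{\,2l}\,(d+1)^l . \tag{4}$$

*Hence for any $\lambda,p,m,r$ and all sufficiently large $d$,*

$$\mathrm{MSE}_1<\mathrm{MSE}_2<\dots<\mathrm{MSE}_r .$$

For a concrete instance take $\lambda=1$, $p=0.1$, $m=1$ and $d=2500$. Then $C_1<3.3$ and $\gamma_2=1/14.4$. The middle term of (4) is below $28{,}000$ for $l=1$ and above $30{,}000$ for $l=2$. The reversal for large $d$ persists if $p$ and $m$ depend on $l$, since only the constants in (4) change.

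We now state the corrected theorem (proof in App. A.4).

**Theorem 3.4 (Two-sided $1/l$ law).** *Suppose that $H=|h|_\rho$ is finite. Put $\mathbf L=h(\mathbf W)$ and*

$$\Gamma=\frac{He^{5H}}{\sqrt p},\qquad J=\int_0^1\big\|e^{s\mathbf L}\,\mathbf D[h]\,e^{(1-s)\mathbf L}\big\|^2\,ds .$$

*Neither $\Gamma$ nor $J$ depends on $l$. For every $m$ and every degree $l\ge\Gamma$,*

$$e^{-5\Gamma/l}\,\frac{J}{2l}\ \le\ \mathrm{MSE}_l\ \le\ e^{5\Gamma/l}\,\frac{J}{2l}. \tag{5}$$

This recovers (1) in the following forms (proof in App. A.5). Here $\|\mathbf W\|_\infty$ may be read as either the largest entry or the largest row sum.

**Corollary 3.5 (Corrected monotonicity).**

*(a) If $H<\infty$, then $\mathrm{MSE}_{2l}\le0.94\,\mathrm{MSE}_l$ for all $l\ge12\Gamma$.*

*(b) If $\Gamma\le1/12$, then all of (1) holds. In fact, $\mathrm{MSE}_{l+1}\le\mathrm{MSE}_l$ for every $l\ge1$.*

*(c) For every bounded $(\alpha_k)$ and every $p$, there is $c_0>0$ such that (b) applies, for all $m$, to every graph with $\|\mathbf W\|_\infty\le c_0/\max_v\deg(v)$.*

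For $\exp(\lambda\mathbf W)$ we have $H=|\lambda|\rho$, and for $\exp(\mathbf W^2)$ we have $H=\rho^2$. So (a) covers these kernels on every weighted graph. For $(\mathbf I-\mathbf W)^{-k}$ it applies whenever $\rho<1$. A regular graph with its normalized adjacency matrix has $\rho=q^{-1/2}$, so its thresholds depend on neither its size nor its degree.

### 3.1 Where the original argument breaks

Appendix A.3 of Choromanski et al. (2026) reduces (1) to an inequality between each term of one estimator and the sum of its refinements in the next. It attributes this inequality to the convolution identity for $f$ and to a prefix property of walks.

However, a refinement replaces one walker by two walkers that move toward each other. Some edges are then crossed in the opposite direction. By (2), a crossing from $u$ to $v$ contributes the factor $\mathbf Q(u,v)$ to the second moment, and $\mathbf Q$ is not symmetric.

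Take $m=1$ and a path leaf–center–leaf in the star of Theorem 3.3. At degree 1, the term in which two walkers enter the center has second moment $(\lambda/2)^4/(qd)^2$. At degree 2, one of its refinements has two walkers leaving the center, with second moment $(\lambda/4)^4/q^2$. The convolution identity cannot offset the factor $d^2$.

One might hope to rescue (1) by a graph-independent bound on $\|\mathbf W\|_\infty$, by regularity, or by using many walks. None of these suffices (proof in App. A.6).

**Proposition 3.6.** *We have $\mathrm{MSE}_2>\mathrm{MSE}_1$ in each of the following settings.*

*(a) $\mathbf K=\exp(\mathbf W)$, with any fixed $p$ and $m$, on certain weighted stars with arbitrarily small row sums.*

*(b) $\mathbf K=\exp(12\mathbf W)$ on the triangle with edge weights $1/2$, for every sufficiently small $p$ and all $m\ge m_0(p)$.*

**Remark 3.7.** Choromanski et al. mention taking $\|\mathbf W\|_\infty$ small so that the kernel series converges. Suppose this is read as a hypothesis of (1). If the threshold may depend on the graph, then Corollary 3.5(c) proves the resulting statement in full. If it may not, then Proposition 3.6(a) refutes it.

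## 4 Conclusion

Walk-stitching does not always reduce the MSE. On a star, each additional degree multiplies it by a factor of the order of the number of leaves. When $|\log g|_\rho$ is finite, the MSE obeys the two-sided law (5). This gives monotonicity for all large degrees, and for all degrees when the weights are small. Our threshold $12\Gamma$ is sufficient but not optimized, and we do not determine the exact parameter range in which (1) holds.

## A Appendix

### A.1 Proof of Lemma 3.1

(a) By Cauchy–Schwarz over the neighbors of each $u$,

$$|\mathbf Wy|^2\le\sum_u\deg(u)\sum_v\mathbf W(u,v)^2y_v^2=q\sum_v y_v^2\sum_u\mathbf Q(u,v)\le q\kappa^2|y|^2 .$$

(b) By linearity and the triangle inequality, it suffices to treat $\mathbf D=\mathbf D[x^t]$ with $t\ge1$. The rows of $\mathbf D$ are independent and centered. Hence $\mathbb E[\mathbf D\mathbf D^\top]$ is diagonal, and by (2) its $i$-th entry is at most $\sum_v\mathbf Q^t(i,v)\le\rho^{2t}$.

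The matrix $\mathbb E[\mathbf D^\top\mathbf D]$ is the sum of the covariance matrices of the rows. In the positive semidefinite order, the covariance of row $i$ is at most $\mathbb E[z_t^\top z_t]$. Since $z_t$ has at most one nonzero entry, this last matrix is diagonal, with entries $\mathbf Q^t(i,v)$. Summing over $i$ gives $\mathbb E[\mathbf D^\top\mathbf D]\preceq\kappa^{2t}\mathbf I$.

Both claims now follow from $\|\mathbf Y\mathbf M\|^2=\mathbb E\operatorname{tr}(\mathbf M^\top\mathbb E[\mathbf Y^\top\mathbf Y]\mathbf M)$, applied to $\mathbf Y=\mathbf D$ and $\mathbf Y=\mathbf D^\top$.

(c) Both sides are proportional to $m^{-1/2}$, so take $m=1$. A walk that survives $s$ steps continues as a fresh walk from $v_s$. Therefore, by (2),

$$\|\mathbf D[x^sb]\|^2\le\|\mathbf R[x^sb]\|^2=\sum_{i,v}\mathbf Q^s(i,v)\;\mathbb E\,|e_v^\top\mathbf R[b]|^2\le\rho^{2s}\|\mathbf R[b]\|^2 .$$

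Since $b_0=0$, a row $y$ of $\mathbf R[b]$ vanishes when its walk has length $0$, which has probability $p$. Cauchy–Schwarz gives $|\mathbb Ey|^2\le q\,\mathbb E|y|^2$, and so $\|\mathbf D[b]\|^2\ge p\|\mathbf R[b]\|^2$. Thus $\|\mathbf D[x^sb]\|\le p^{-1/2}\rho^s\|\mathbf D[b]\|$. Multiply by $|a_s|$ and sum over $s$. ∎

### A.2 Proof of Lemma 3.2

Expanding (3) gives $\widehat{\mathbf K}^{(l)}=\sum_S\mathbf T_S$, with $\mathbf T_\emptyset=\mathbf K$. If $S\ne S'$, pick $j$ in exactly one of the two sets. Then $\operatorname{tr}(\mathbf T_S^\top\mathbf T_{S'})$ is linear in $\mathbf E_j$, which is centered and independent of the other factors. Its expectation is zero, so the $\mathbf T_S$ are orthogonal. ∎

### A.3 Proof of Theorem 3.3

By unbiasedness, the middle term of (4) equals $\|\widehat{\mathbf K}^{(l)}\|^2$. Here $f=\exp(\lambda x/n)$. Let $c$ be the center. Every leaf $u$ has $\mathbf Q(c,u)=1/q$ and $\mathbf Q(u,c)=1/(qd)$. Hence $\kappa^2=1/q$ and $\|\mathbf W\|_{\rm op}\le1$.

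**Upper bound.** For $\mathbf M$ independent of $\mathbf A_j$, Lemma 3.1(b) gives

$$\|\mathbf A_j\mathbf M\|^2=\|\mathbf F\mathbf M\|^2+\|(\mathbf A_j-\mathbf F)\mathbf M\|^2\le C_l\|\mathbf M\|^2 .$$

Apply this with $\mathbf M=\mathbf A_2^\top$ and then with $\mathbf M=\mathbf I$:

$$\|\mathbf A_1\mathbf A_2^\top\|^2\le C_l\|\mathbf A_2\|^2\le C_l^2(d+1).$$

The estimator is a product of $l$ independent copies of $\mathbf A_1\mathbf A_2^\top$. The upper bound follows because the Frobenius norm is submultiplicative.

**Lower bound.** All entries of the $\mathbf A_j$ are nonnegative, and their diagonal entries are at least $1$. Keeping only the deposits at time $1$ shows that, for every leaf $u$,

$$\mathbb E\,\mathbf A_j(c,u)^2\ge(\lambda/n)^2\,\mathbf Q(c,u)/m=\gamma_l .$$

Regroup (3) as $\mathbf A_1(\mathbf A_2^\top\mathbf A_3)\cdots(\mathbf A_{n-2}^\top\mathbf A_{n-1})\mathbf A_n^\top$. Each of the $d^l$ sequences of leaves $(u_1,\dots,u_l)$ contributes its own term

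$$\mathbf A_1(u_1,u_1)\ \prod_{k=1}^{l-1}\big[\mathbf A_{2k}(c,u_k)\,\mathbf A_{2k+1}(c,u_{k+1})\big]\ \mathbf A_n(u_l,u_l)$$

to the entry $(u_1,u_l)$. By independence, this term has second moment at least $\gamma_l^{2l-2}$. The square of a sum of nonnegative terms is at least the sum of their squares, which proves the lower bound.

So $\mathrm{MSE}_l+\|\mathbf K\|_{\mathrm F}^2=\Theta(d^l)$ as $d\to\infty$. The term $\|\mathbf K\|_{\mathrm F}^2\le e^{2\lambda}(d+1)$ is the same for all $l$, so the strict inequalities follow. ∎

### A.4 Proof of Theorem 3.4

Put $\delta=\Gamma/l\le1$, $\varepsilon=H/n$ and $\boldsymbol\Delta=\mathbf D[h]$. Then

$$e^{5H}\varepsilon/\sqrt p=\delta/2,\qquad\text{and in particular}\qquad \varepsilon\le\delta/2 . \tag{6}$$

We have $\mathbf F=e^{\mathbf L/n}$, and $\|\mathbf L\|_{\rm op}\le H$ by Lemma 3.1(a). This yields:

> (∗) Multiplying by $e^{s\mathbf L}$, on either side, changes $\|\cdot\|$ by a factor between $e^{-|s|H}$ and $e^{|s|H}$.

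Use Lemma 3.2 to write $\mathrm{MSE}_l=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the sets with $|S|=1$ and $\Sigma_2$ the larger sets.

**Step 1: $\Sigma_1$ is a Riemann sum.** We have $n(f-1)=h+ah$, where

$$a=\sum_{k\ge1}\frac{(h/n)^k}{(k+1)!},\qquad |a|_\rho\le\sum_{k\ge1}\frac{\varepsilon^k}{(k+1)!}\le\varepsilon .$$

Lemma 3.1(c) gives $\|n\mathbf D[f]-\boldsymbol\Delta\|\le\varepsilon\|\boldsymbol\Delta\|/\sqrt p$.

Fix an odd $j$, so that $\mathbf T_{\{j\}}$ is a copy of $\mathbf F^{j-1}\mathbf D[f]\mathbf F^{n-j}$. Put $w_j=\|\mathbf F^{j-1}\boldsymbol\Delta\mathbf F^{n-j}\|$. Using (∗) twice and then (6),

$$\Big|\,n\|\mathbf T_{\{j\}}\|-w_j\Big|\le\frac{e^{H}\varepsilon}{\sqrt p}\|\boldsymbol\Delta\|\le\frac{e^{2H}\varepsilon}{\sqrt p}\,w_j\le\frac\delta2\,w_j .$$

Let $\varphi(s)$ be the integrand of $J$, and let $s\in I_j=[\frac{j-1}n,\frac{j+1}n]$. Then $s$ is within $2/n$ of $(j-1)/n$, and $1-s$ is within $1/n$ of $(n-j)/n$. By (∗), $w_j^2$ and $\varphi(s)$ differ by a factor of at most $e^{6\varepsilon}\le e^{3\delta}$. Since $e^{-\delta}\le1-\delta/2$ and $1+\delta/2\le e^{\delta/2}$,

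$$e^{-5\delta}\varphi(s)\le n^2\|\mathbf T_{\{j\}}\|^2\le e^{4\delta}\varphi(s)\qquad(s\in I_j).$$

The intervals $I_j$ with $j$ odd have length $2/n$ and tile $[0,1]$. Also, $\mathbf T_{\{n+1-j\}}$ has the law of $\mathbf T_{\{j\}}^\top$, so the odd indices contribute exactly half of $\Sigma_1$. Integrating over $I_j$ and summing gives

$$e^{-5\delta}J\le n\Sigma_1\le e^{4\delta}J . \tag{7}$$

**Step 2: $\Sigma_2$ is small.** Put $\sigma=\|\mathbf D[f]\|$. By (∗), $\Sigma_1\ge ne^{-2H}\sigma^2$.

Build $\mathbf T_S$ outward from its rightmost error factor, which has norm $\sigma$. Each factor $\mathbf F$ multiplies the norm by at most $e^\varepsilon$. Each further error factor is attached on the left. By Lemma 3.1(b), it multiplies the norm by at most $|f-1|_\rho\le e^\varepsilon-1\le\varepsilon e^\varepsilon$. Hence

$$\|\mathbf T_S\|\le e^H\varepsilon^{|S|-1}\sigma .$$

By (6) and $H\le e^H$, we have $n\varepsilon^2=H\varepsilon\le e^{-4H}\delta/2\le1$. Since $\binom nk\le n^k/k!$,

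$$\Sigma_2\le ne^{2H}\sigma^2\sum_{k\ge2}\frac{(n\varepsilon^2)^{k-1}}{k!}\le ne^{2H}\sigma^2\cdot n\varepsilon^2\le\frac\delta2\,\Sigma_1 .$$

Thus $\Sigma_1\le\mathrm{MSE}_l\le e^{\delta}\Sigma_1$, and (7) gives (5). ∎

### A.5 Proof of Corollary 3.5

(a) By (5),

$$\mathrm{MSE}_{2l}\le\tfrac12e^{15\Gamma/(2l)}\,\mathrm{MSE}_l\le\tfrac12e^{5/8}\,\mathrm{MSE}_l\le0.94\,\mathrm{MSE}_l .$$

(b) By (5), it suffices to note that for $l\ge1$,

$$\frac5{12}\Big(\frac1l+\frac1{l+1}\Big)\le\frac2{2l+1}\le\log\Big(1+\frac1l\Big).$$

The first inequality is equivalent to $5\le4l(l+1)$. The second follows from the convexity of $1/x$ on $[l,l+1]$.

(c) The function $g$ is analytic near $0$ and $g(0)=1$. So $h$ is analytic near $0$ with $h(0)=0$, and $|h|_r\to0$ as $r\to0$. By (2), $\rho\le q^{-1/2}\|\mathbf W\|_\infty\max_v\deg(v)\le q^{-1/2}c_0$. Hence $\Gamma\le1/12$ once $c_0$ is small enough. ∎

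### A.6 Proof of Proposition 3.6

(a) For $k\ge2$, take a star with center $c$ and $k^4$ leaves. Join $k$ *heavy* leaves to $c$ with weight $k^{-2}$, and the others with weight $k^{-5}$. All row sums of $\mathbf W$ are at most $2/k$.

We have $\mathbf Q(c,u)=1/q$ for each heavy $u$. The remaining entries of $\mathbf Q$ total at most $(k^{-2}+k^{-3}+k^{-6})/q<1/q$. So $\kappa^2=1/q$ and $\|\mathbf W\|_{\rm op}\le1$. For $t\ge1$ the entries of $\mathbf Q^t$ total at most $(k+1)q^{-t}$, and (2) gives $\|\mathbf D[f]\|\le\sqrt{k+1}\,|f-1|_\kappa$. For $l=1$, Lemmas 3.1(b) and 3.2 then yield

$$\mathrm{MSE}_1\le\big(2e+|f-1|_\kappa^2\big)\|\mathbf D[f]\|^2=O(k).$$

As in App. A.3, with $\lambda=1$, we have $\mathbb E\,\widehat{\mathbf K}^{(2)}(u,v)^2\ge\gamma_2^2$ for all heavy $u,v$. Each row of $\mathbf K$ has squared norm at most $e^2$. Summing the variances of these $k^2$ entries gives $\mathrm{MSE}_2\ge\gamma_2^2k^2-e^2k$, which exceeds $\mathrm{MSE}_1$ for large $k$.

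(b) Each $\mathbf E_j$ averages $m$ independent centered matrices, so $\|\mathbf T_S\|^2$ is proportional to $m^{-|S|}$. By Lemma 3.2, as $m\to\infty$,

$$m\,\mathrm{MSE}_l\to V_l(p):=\sum_j\|\mathbf T_{\{j\}}\|^2\quad\text{(evaluated at }m=1).$$

Allow $p=0$, meaning that walks never halt. The moment $\mathbb E[z_s^\top z_t]$ is $q^{-\min(s,t)}$ times its value at $p=0$. Since $f$ is entire, $V_l$ is continuous at $0$. It therefore suffices to show that $V_2(0)>V_1(0)$.

At $p=0$ we have $z_t=e_{v_t}^\top$. Each row of $\mathbf R[f]$ is nonnegative with sum exactly $e^{12/n}$. So the rows of $\mathbf D[f]$ sum to zero and lie in the eigenspace of $\mathbf W$ for the eigenvalue $-1/2$. Hence $\mathbf D[f]\mathbf F=e^{-6/n}\mathbf D[f]$.

For $n=2$, this gives

$$V_1(0)=2e^{-6}\|\mathbf D[f]\|^2\le2e^{-6}\|\mathbf R[f]\|^2\le2e^{-6}\cdot3e^{12}=6e^6 .$$

For $n=4$, use that $\mathbb E[\mathbf D[f]\mathbf D[f]^\top]$ is diagonal, and that the diagonal entries of $\mathbf F^4=\mathbf K$ are at least $e^{12}/3$:

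$$V_2(0)\ge\|\mathbf F^2\mathbf D[f]\mathbf F\|^2\ge\tfrac13e^{9}\|\mathbf D[f]\|^2 .$$

Let $u,v$ be the neighbors of $i$. Given the first step, row $i$ of $\mathbf D[f]$ has conditional mean

$$\pm\tfrac12(e_u-e_v)^\top\sum_{t\ge1}f_t\,(-\tfrac12)^{t-1}=\pm(1-e^{-3/2})(e_u-e_v)^\top .$$

Its squared norm exceeds $1$, so $\|\mathbf D[f]\|^2>3$ by Jensen's inequality. Thus $V_2(0)>e^9>6e^6\ge V_1(0)$. ∎
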